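# Recovering Shared and Unshared Components: The Limits of Coupled Nuclear Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled nuclear norms are a convex approach to completing tensors that have CP factors in common. We ask when they can identify which components belong to which tensors. We consider $L$ tensors that share one mode of length $n$, each with $k\ge2$ further modes of length $d$, and all norms obtained by penalizing the weights of each component. We first characterize the *faithful* penalties, those that are exact on orthogonal decompositions. We then prove a lower bound for random factors and random weights. Under any faithful penalty that treats the tensors symmetrically, recovering the components requires $\Omega(n\Lambda_l)$ entries of tensor $l$, however well the others are observed. Here $\Lambda_l$ is a Shapley value: a component shared by $s$ tensors contributes $1/s$ to each. One explicit penalty attains this bound up to logarithms without knowing the sharing pattern. This holds when $d$ is at least polylogarithmic, $d\le n\le d^k/\mathrm{polylog}$, no component is shared by more than $2n/d$ tensors, and all sampling rates are at least $1/d$. Under the same conditions, an instance-dependent rescaling of the tensors attains the parameter-counting bound up to logarithms. An example shows that no fixed penalty does so for all patterns.

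## 1 Introduction

In this paper, we study how much convex coupling can gain when tensors share only some of their components. Data from several sources usually contain components common to all sources, components common to a few, and components found in only one. Separating these is a main purpose of coupled factorization (Acar et al., 2014; Kang et al., 2025).

Wimalawarne and Mamitsuka (2018) introduced coupled nuclear norms to bring shared CP factors into convex completion, with latent variants for unshared components. Their excess risk bounds depend on the observations only through their total number over both tensors. They left open the analysis of more than two tensors, and they did not examine whether the components are recovered. With many tensors there are exponentially many ways to share a component, and it is unclear how far observations of one tensor can replace those of another.

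We address this for a family of coupled nuclear norms indexed by a penalty $\phi$ on the weights of a component. If $\phi$ rewards sharing too much, it fabricates shared components, and we determine exactly when this happens for orthogonal decompositions (Theorem 1). Let $S_i$ be the set of tensors containing component $i$, and put
$$\Lambda_l=\sum_{i:\,l\in S_i}\frac1{|S_i|}.$$
For random factors and weights, every faithful symmetric penalty needs $\Omega(n\Lambda_l)$ entries of tensor $l$ to recover the components (Theorem 2). Under the restrictions listed in the abstract, one penalty matches this for all patterns up to logarithms (Theorem 3). Under the same restrictions, tuning one scale per tensor removes the obstruction (Theorem 4). These results concern sample size only, since tensor nuclear norms are NP-hard to compute in general (Friedland and Lim, 2018).

Our notation is as follows. We fix $k\ge2$ and put $N=nd^k$, $\mathbb G=((\mathbb R^d)^{\otimes k})^L$ and $\mathbb H=\mathbb R^n\otimes\mathbb G$. An element $Z\in\mathbb H$ is a tuple of $L$ tensors $Z_l$, which we also view as an $n\times Ld^k$ matrix. Contracting its first mode with $x$ gives $Z(x)=(Z_l(x))_l\in\mathbb G$. For tensors and matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms. We write $P_E$ for the orthogonal projection onto $E$.

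## 2 Review of Coupled Decomposition and Completion

### 2.1 Factorization Methods

Acar et al. (2014) look for shared and unshared components by placing an $\ell_1$ penalty on the weights of a coupled CP model. Kang et al. (2025) obtain sparse weights for several linked tensors by penalizing the factor matrices. Both models are non-convex. Algebraic uniqueness conditions are known for coupled CP decompositions (Sørensen and De Lathauwer, 2015) and for models with common and distinct parts (Borsoi et al., 2024).

### 2.2 Convex Norms

Coupled trace norms (Wimalawarne et al., 2018) act on unfoldings, so they couple subspaces. Coupled nuclear norms (Wimalawarne and Mamitsuka, 2018) couple individual factors. Both were analyzed through excess risk.

The closest recovery results concern a single tensor. Yuan and Zhang (2016) analyzed completion by the tensor nuclear norm, and Li et al. (2016) studied when this norm identifies a CP decomposition. Kivva and Potechin (2020) proved that it does so for random cubical $K$-mode tensors of rank $r\le n^{K/2}/\mathrm{polylog}$, from $rn^{K/2}\,\mathrm{polylog}$ entries. We are not aware of earlier upper or lower sample bounds for convex recovery of a sharing pattern among CP components.

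## 3 Proposed Method: Coupled Nuclear Norms with Weight Penalties

A *component* is an element $x\otimes(\gamma_lB_l)_l$ of $\mathbb H$, where $x$ is a unit vector, each $B_l$ is a unit rank-one tensor, and $\gamma\in\mathbb R^L$. Absorbing signs into the $B_l$, we write a decomposition of $\mathcal X\in\mathbb H$ as
$$\mathcal X_l=\sum_{i=1}^r\gamma_{li}\,x_i\otimes B_{li},\qquad B_{li}=a^1_{li}\otimes\cdots\otimes a^k_{li},\qquad\gamma_{li}\ge0.\tag{1}$$
Its *sharing pattern* is the list of nonempty sets $S_i=\{l:\gamma_{li}>0\}$. We put $\gamma_i=(\gamma_{li})_l$ and $r_l=|\{i:l\in S_i\}|$.

A *penalty* is a norm $\phi$ on $\mathbb R^L$ that is invariant under sign changes of the coordinates. It is *symmetric* if it is also invariant under permutations. It defines the atomic norm (Chandrasekaran et al., 2012)
$$\|\mathcal X\|_\phi=\min\Big\{\sum_i\phi(\gamma_i):\ \text{(1) holds for some }r\Big\}.$$

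The Frank-Wolfe method of Wimalawarne and Mamitsuka (2018) uses the atoms of $\phi(\gamma)=\max_l|\gamma_l|/\lambda_l$. Penalized forms of their latent variants correspond to infimal convolutions of this penalty with $\ell_1$ terms. The choice $\phi=\|\cdot\|_1$ gives the sum of the separate nuclear norms.

Call (1) *orthogonal* if the $x_i$ are orthonormal and, for each $l$ and $s$, so are the $a^s_{li}$ with $l\in S_i$. Call $\phi$ *faithful* if every orthogonal decomposition attains $\|\mathcal X\|_\phi$.

The penalty we propose is
$$\phi_0(\gamma)=\|\gamma\|_{q'}+\tau\|\gamma\|_1,\qquad\tau=\sqrt{d/n},\qquad q=2+\frac1\omega,\qquad\omega=\ln(8Ln),$$
where $1/q+1/q'=1$. It is a variant of the sparse-group penalty (Simon et al., 2013). Taking $q'$ slightly below $2$ provides a margin against merging unrelated components.

### 3.1 The Completion Model

Given observed positions $\Omega=(\Omega_l)_l$, we solve
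$$\min_{\mathcal W\in\mathbb H}\|\mathcal W\|_\phi\quad\text{s.t.}\quad P_\Omega\mathcal W=P_\Omega\mathcal X.\tag{2}$$
A decomposition is *optimal* if it fits the observations and its cost $\sum_i\phi(\gamma_i)$ equals the value of (2). We say that (1) is *recovered* if it is the only optimal decomposition, up to deleting zero components and merging proportional ones. Recovery yields the missing entries, the components and the pattern.

For lower bounds, this family also accounts for other norms. Let $R$ be any norm on $\mathbb H$ that is invariant under orthogonal maps of the shared mode and of each unshared mode. Its values on components define a penalty $\phi$ with $R\le\|\cdot\|_\phi$. If $\mathcal X$ minimizes $R$ given the data, and $R$ is additive over the components in (1), then (1) is optimal for this $\phi$.

## 4 Theoretical Analysis

In this section, we state our results. The proofs are in the Appendix.

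**Theorem 1.** *Let $n,d\ge2$. A penalty is faithful if and only if*
$$\phi(u+v)^2\ge\phi(u)^2+\phi(v)^2\quad\text{whenever $u$ and $v$ have disjoint supports.}\tag{3}$$

Condition (3) is known as a lower 2-estimate with constant one (Lindenstrauss and Tzafriri, 1979). It holds for $\ell_p$ with $p\le2$ and is preserved by sums, so $\phi_0$ is faithful. It fails for the maximum penalty, under which two unrelated tensors can be represented more cheaply by components that they share.

From now on, the vectors $x_i$ and $a^s_{li}$ are independent and uniform on their unit spheres. Each entry of tensor $l$ is observed independently with probability $p_l$, and $m_l=p_lN$. The *star with centre $h$* is the pattern with $r=L-1$ components and sets $\{h,l\}$, $l\ne h$.

**Theorem 2.** *Let $n,d\ge2$, and let the nonzero weights be independent and uniform on $[1,2]$.*

*(a) For every faithful symmetric penalty, every pattern and every $l$ with $r_l\geq1$,*
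$$\mathbb P\big(\text{(1) is optimal}\big)\le16\sqrt{\frac{m_l}{n\Lambda_l}}.$$

*(b) For $L\ge2$ and every penalty, there is an $h$ such that, for the star with centre $h$,*
$$\mathbb P\big(\text{(1) is optimal}\big)\le\frac{16m_h}{nr}+e^{-r/8}.$$

The next two theorems assume
$$\omega^{C_0}\le d\le n\le d^k/\omega^{C_0},\qquad\max_i|S_i|\le2n/d,\qquad\min_lp_l\ge1/d,\tag{4}$$
where $C_0$ is a sufficiently large constant depending only on $k$.

**Theorem 3.** *Assume (4), and let the weights be arbitrary and fixed. Suppose that for every $l$,*
$$m_l\ge\omega^{C_0}\pi_l,\qquad\text{where}\quad\pi_l=r_ld+n\sum_i\frac{\gamma_{li}^2}{\|\gamma_i\|_2^2}.$$
*Then $\phi_0$ recovers (1) with probability at least $1-1/n$.*

**Theorem 4.** *Assume (4), and let the weights be arbitrary and fixed. Suppose that for every $l$ and every $J\subseteq[L]$,*
$$m_l\ge2\omega^{C_0}r_ld,\qquad\sum_{l\in J}m_l\ge4\omega^{C_0}n\,|\{i:S_i\subseteq J\}|.$$
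*Then there are $\lambda_l>0$, depending on the weights and sampling rates, such that the penalty $\phi_0((\lambda_l\gamma_l)_l)$ recovers (1) with probability at least $1-1/n$.*

*Conversely, suppose that $|\Omega_l|<r_ld$ for some $l$, or that $\sum_{l\in J}|\Omega_l|<n|\{i:S_i\subseteq J\}|$ for some $J$. Then infinitely many decompositions with the same pattern fit the observations.*

For weights in $[1,2]$, condition (4) gives $\pi_l\le6n\Lambda_l$. Within the range (4), Theorems 2(a) and 3 therefore match up to logarithms, for every pattern and every tensor. The number $\Lambda_l$ is the Shapley (1953) value of tensor $l$ in the game whose cost for a set of tensors is the number of components they contain. Thus a faithful symmetric penalty divides the $n$ parameters of each shared factor evenly among the tensors that use it, and no tensor can pay for another. Theorem 4 shows that the scales $\lambda_l$ can redistribute this cost.

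## 5 Examples

### 5.1 Full Sharing

Assume (4), and let all $r$ components be shared by all $L$ tensors, with weights in $[1,2]$. Separate nuclear norms need $m_l=\Omega(nr)$ to recover the components, by Lemma 2 in the Appendix. With $\phi_0$, it suffices that $m_l\ge6\omega^{C_0}nr/L$. The number of components can reach $Ld^k/\mathrm{polylog}$, although no single tensor of this size has CP rank above $d^k$. Adding $r/L$ unshared components to every tensor only doubles $\Lambda_l$.

### 5.2 A Star

Take $k=2$, $n=d^{3/2}$ and $L-1=d^{9/4}$, with weights as in Theorem 2 and $d$ large. By Theorem 2(b), every penalty fails on some star with probability $1-O(d^{-1/4})$, even when all entries are observed. By Theorem 4, each star is recovered from a fraction $d^{-1/8}$ of the entries after a suitable rescaling.

## 6 Conclusion and Future Work

For random factors and weights in the range (4), we determined up to logarithms how far faithful symmetric coupled nuclear norms can reduce the sample size needed to recover shared and unshared components. We also showed that one tuned scale per tensor reaches the counting bound in this range, again up to logarithms. The upper bounds leave open sparser sampling, wider sharing and the logarithmic factors. It also remains open how to choose the scales from data, and whether a polynomial-time method attains these sample sizes.

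## Appendix

## A Dual Norms and Faithfulness

Maximizing over components shows that the dual of $\|\cdot\|_\phi$ is
$$\|Y\|_\phi^\star=\max_{\|x\|_2=1}\phi^\star\big((\|Y_l(x)\|)_l\big).$$

**Lemma 1.** *The decomposition (1) is optimal if and only if some $Y$ supported on $\Omega$ satisfies $\|Y\|^\star_\phi\le1$ and*
$$\sum_l\gamma_{li}\langle Y_l(x_i),B_{li}\rangle=\phi(\gamma_i)\quad\text{for all }i.$$
*The same equality then holds for each component of every optimal decomposition.*

*Proof.* By duality, the value of (2) is the maximum of $\langle Y,\mathcal X\rangle$ over $Y$ supported on $\Omega$ with $\|Y\|_\phi^\star\le1$. For any decomposition that fits the data, $\langle Y,\mathcal X\rangle$ is the sum of the inner products of $Y$ with its components. Each of these is at most the cost of that component. ∎

*Proof of Theorem 1.* Assume (3), and let (1) be orthogonal. Choose $\vartheta_i\ge0$ supported on $S_i$ with $\phi^\star(\vartheta_i)=1$ and $\langle\vartheta_i,\gamma_i\rangle=\phi(\gamma_i)$. Put $Y_l=\sum_i\vartheta_{li}x_i\otimes B_{li}$. For a unit $x$ and $\alpha_i=\langle x_i,x\rangle$, Cauchy-Schwarz in two unshared modes gives $\|Y_l(x)\|=\max_i|\alpha_i|\vartheta_{li}$. Partition $[L]$ into sets $J_i$ according to the maximizing index. For every $\gamma$,
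$$\sum_l|\gamma_l|\,\|Y_l(x)\|\le\sum_i|\alpha_i|\phi(\gamma_{J_i})\le\Big(\sum_i\phi(\gamma_{J_i})^2\Big)^{1/2}\le\phi(\gamma).$$
Lemma 1, with all entries observed, shows that (1) attains the norm.

Conversely, let $u,v\ge0$ violate (3). Put $\Gamma=(\phi(u)^2+\phi(v)^2)^{1/2}$ and $(c_1,c_2)=(\phi(u),\phi(v))/\Gamma$. Fix orthonormal $x_1,x_2$ and one $B_l$ for each tensor. The components with first-mode vectors $x_1,x_2$ and weights $c_1u,c_2v$ form an orthogonal decomposition of cost $\Gamma$. The two components with vectors $c_1x_1\pm c_2x_2$ and weights $(u\pm v)/2$ have the same sum, and their cost is $\phi(u+v)<\Gamma$. ∎

## B Proofs of the Lower Bounds

**Lemma 2.** *Fix weights such that the restriction of $\phi$ to $\mathbb R^{S_i}$ has a gradient $\vartheta_i$ at $\gamma_i$, for each $i$. Put $D_l=\phi(e_l)^{-2}\sum_{i:l\in S_i}\vartheta_{li}^2$. Then (1) is optimal with probability at most $m_l/(nD_l)$.*

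*Proof.* Normalize $\phi(e_l)=1$, and suppose that $Y$ is as in Lemma 1. The vector $(\langle Y_{l'}(x_i),B_{l'i}\rangle)_{l'\in S_i}$ is a subgradient of the restriction at $\gamma_i$, so it equals $\vartheta_i$. Also $\|Y_l\|\le1$. Each of the $d^k$ first-mode fibers of $Y_l$ thus has length at most one, and $\|Y_l\|_F^2\le d^k$.

Put $V=\sum_i\vartheta_{li}x_i\otimes B_{li}$. Then
$$D_l=\langle Y_l,V\rangle\le d^{k/2}\|P_{\Omega_l}V\|_F.$$
Since $\mathbb E\|P_{\Omega_l}V\|_F^2=p_lD_l$, Markov's inequality bounds the probability of this event by $p_ld^k/D_l=m_l/(nD_l)$. ∎

*Proof of Theorem 2.* The gradients in Lemma 2 exist almost surely, and $0\le\vartheta_{li}\le\phi(e_l)$.

(a) Let $f(j)$ be the penalty of the indicator of a $j$-set, normalized by $f(1)=1$. Condition (3) gives $f(j)\ge\sqrt j$. Averaging over subsets gives $f(s)\le(s/j)f(j)$ for $j\le s$.

Consider a component with support $S$ of size $s$, weights $\gamma$ and gradient $\vartheta$. For $J\subseteq S$ of size $j$, (3) gives
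$$\sum_{l\in J}\vartheta_l\gamma_l\ge\phi(\gamma)-\phi(\gamma_{S\setminus J})\ge\frac{\phi(\gamma_J)^2}{2\phi(\gamma)}\ge\frac{f(j)^2}{4f(s)}\ge\frac{j^{3/2}}{4s}.$$
Hence the $j$-th smallest coordinate of $\vartheta$ is at least $\sqrt j/(8s)$. The coordinates of $\vartheta$ are exchangeable, so $\mathbb E\vartheta_l^{-1}\le16\sqrt s$.

Jensen's inequality, with weights $1/(|S_i|\Lambda_l)$, gives
$$(D_l/\Lambda_l)^{-1/2}\le\sum_{i:l\in S_i}\frac{(|S_i|\vartheta_{li}^2)^{-1/2}}{|S_i|\Lambda_l}.$$
Thus $\mathbb ED_l^{-1/2}\le16\Lambda_l^{-1/2}$. Apply Lemma 2 and $\min(1,y)\le\sqrt y$.

(b) For a component with support $\{h,l\}$, put $\zeta_{hl}=\vartheta_h/\phi(e_h)\in[0,1]$. We have $\vartheta_h\gamma_h+\vartheta_l\gamma_l=\phi(\gamma)$ and $\gamma_h\phi(e_h)\le\phi(\gamma)$, and likewise for $l$. Hence $\zeta_{hl}+\zeta_{lh}\ge1$. Summing over pairs shows that some $h$ has $\sum_{l\ne h}\mathbb E\zeta_{hl}\ge r/2$. For the star with this centre, Hoeffding's inequality gives $\sum_l\zeta_{hl}\ge r/4$ except with probability $e^{-r/8}$. Then $D_h\ge r/16$, and Lemma 2 applies. ∎

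## C Proofs of the Upper Bounds

We start from a natural approximate certificate, correct it so that the optimality equations hold exactly, and then move it onto $\Omega$. This plan is also that of Kivva and Potechin (2020). The main difficulty is that the correction depends on the same random factors as the error it removes. We handle this by removing the error created on one block of coordinates with a correction supported on an independent block.

### C.1 Notation and Tools

Assume the hypotheses of Theorem 3. Constants $C,c$ depend only on $k$, and $C_0$ is chosen last. By (4), $\omega$ is large. Put
$$\epsilon^2=\max_l\frac{\pi_l}{m_l}+\frac1d+\frac n{d^k}\le3\omega^{-C_0},\qquad\delta=\omega^{-2},\qquad s_0=\lceil2n/d\rceil.$$
All dimensions, including $r\le LN$, are at most $e^{C\omega}$.

We write $\xi\prec b$ if $\|\xi\|_{L^t}\le(Ct\omega)^Cb$ for all $t\ge1$. This relation is preserved by products and by maxima over $e^{C\omega}$ terms. It implies $|\xi|\le\omega^Cb$ except with probability $e^{-3\omega}$. "With high probability" means except with probability $O(n^{-2})$.

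Define
$$\beta_i=\frac{\gamma_i}{\|\gamma_i\|_2},\qquad\eta_{li}=\Big(\frac{\gamma_{li}}{\|\gamma_i\|_{q'}}\Big)^{q'-1},\qquad\theta_{li}=(\eta_{li}+\tau)\mathbf 1_{l\in S_i}.$$
Then $\|\eta_i\|_q=1$, the vector $(\eta_{li}^{q-1})_l$ is proportional to $\beta_i$, and $\langle\theta_i,\gamma_i\rangle=\phi_0(\gamma_i)$. Since $q'-1=1-1/(\omega+1)$ and $\tau\ge n^{-1/2}$, we have $\eta_{li}\le2\max(\beta_{li},\tau)$. Therefore
$$\sum_i\theta_{li}^2\le9\pi_l/n,\qquad\sum_l\theta_{li}^2\le27.\tag{5}$$

Put $b_i=(\beta_{li}B_{li})_l$ and $\Theta_i=(\theta_{li}B_{li})_l$. For $l\in S_i$, let $T_{li}$ be the span of the tensors obtained by changing one factor of $B_{li}$. Set
$$T_i=\bigoplus_{l\in S_i}T_{li}\subseteq\mathbb G,\qquad\mathcal T_i=\mathbb R^n\otimes b_i+x_i\otimes T_i,\qquad Q^0=\sum_ix_i\otimes\Theta_i.$$

For $z\ge0$, we have $\phi_0^\star(z)\le t$ if and only if $\|(z-t\tau)_+\|_q\le t$. In particular, $\phi_0^\star(z)\le\|z\|_{(s_0)}:=\max_{|J|\le s_0}\|z_J\|_2$. We measure errors by
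$$\|Z\|_\sharp=\max_{\|x\|_2=1}\big\|(\|Z_l(x)\|)_l\big\|_{(s_0)}+\tau^{-1}\max_{l,i}\|Z_l(x_i)\|.$$

We use three standard tools.

*Nets.* A *test* consists of a unit $x$, an $s_0$-sparse unit $\zeta\in\mathbb R^L$, and unit rank-one tensors $U_l$ on the support of $\zeta$. Tests have nets of precision $e^{-C\omega}$ and size $e^{C'n\omega}$. Unit rank-one tensors have such nets of size $e^{C'd\omega}$. Call a random vector $Z$ *$\sigma$-subgaussian* if $\mathbb Ee^{\langle Z,v\rangle}\le e^{\sigma^2\|v\|_F^2/2}$ for all $v$. For such $Z\in\mathbb H$, union bounds show that the first term of $\|Z\|_\sharp$ is $\prec\sigma\sqrt n$. They also give $\|Z_l(x)\|\prec\sigma\sqrt d=\tau\sigma\sqrt n$ for fixed $x$ with $\|x\|_2\le1$.

*Matrix Rosenthal inequality* (Chen et al., 2012, Theorem A.1). For independent positive semidefinite matrices $W_i$ of size at most $e^{C\omega}$ and $t\ge1$,
$$\Big\|\,\big\|\textstyle\sum_iW_i\big\|\,\Big\|_{L^t}\le C\big\|\textstyle\sum_i\mathbb EW_i\big\|+C(t+\omega)\big\|\max_i\|W_i\|\big\|_{L^t}.\tag{6}$$

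*Decoupling.* For a uniformly random $I\subseteq[r]$, we have $\sum_{i\ne j}z_{ij}=4\mathbb E_I\sum_{i\in I,j\notin I}z_{ij}$. To bound the moments of a norm of the left side, it suffices to treat each fixed $I$.

### C.2 A Sufficient Condition for Recovery

Let $\psi(x)=\max_i|\langle x_i,x\rangle|$. Consider the following conditions on $Y\in\mathbb H$.

- **(A)** $P_{\mathcal T_i}Y=x_i\otimes\Theta_i$ for all $i$. Equivalently, $Yb_i=\langle\Theta_i,b_i\rangle x_i$ and $P_{T_i}Y(x_i)=\Theta_i$.
- **(B)** $\|Y_l(x_i)-\theta_{li}B_{li}\|\le\delta\tau$ for all $l,i$.
- **(C)** $\phi_0^\star((\|Y_l(x)\|)_l)\le\psi(x)^{1-2/q}+\delta$ for all unit $x$.
- **(D)** $\sum_{l\in S_i}\kappa_l^2\le\delta^2$ for all $i$ and all unit $h\perp x_i$. Here $\kappa_l$ is the maximum of $|\langle Y_l(h),U\rangle|$ over unit rank-one $U$ that have a factor in common with $B_{li}$.

**Lemma 3.** *Suppose that $Y$ is supported on $\Omega$ and satisfies (A)–(D), and that the $P_\Omega(x_i\otimes b_i)$ are linearly independent. Then $\phi_0$ recovers (1).*

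*Proof.* Put $F_l(x)=(\|Y_l(x)\|-\tau)_+^q$ and $F=\sum_lF_l$. We show that $F(x)<1$ for every unit $x\notin\{\pm x_i\}$.

Fix a small constant $c_0$. First let $x=\alpha x_i+th$, where $h\perp x_i$ is a unit vector, $0\le t\le c_0/4$ and $\alpha=\sqrt{1-t^2}$. We drop the index $i$. Put $z_l=\|Y_l(h)\|$ and $g_l=\langle Y_l(h),B_l\rangle$. By (C), $z_l\le2\tau+u_l$ for some $u\geq0$ with $\|u\|_q\le1+\delta$. Hence $\|u\|_2\le L^{1/2-1/q}(1+\delta)\le2$. There are three cases.

*Case 1: $l\notin S_i$.* By (B), $F_l\le(tu_l)^q$.

*Case 2: $l\in S_i$ and $tz_l\le c_0\theta_l$.* Let $U$ be a unit rank-one tensor and $v=\|U-B_l\|_F$. We can write $U=B_l+V+R$, where $V\in T_{li}$, $|\langle Y_l(h),V\rangle|\le C\kappa_lv$ and $\|R\|_*\le Cv^2$. Indeed, if $\langle U,B_l\rangle\le0$, take $V=0$. Otherwise choose signs so that each factor of $U$ is within $v$ of the corresponding factor of $B_l$, and expand the product.

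Using (A), (B) and $\langle U,B_l\rangle=1-v^2/2$, we obtain
$$\langle Y_l(x),U\rangle\le\alpha\theta_l+tg_l+Ct\kappa_lv-\theta_lv^2/8.\tag{7}$$
Maximizing over $v$ gives $F_l\le|\alpha\eta_l+y|^q$, where $y=tg_l+Ct^2\kappa_l^2/\theta_l$. Since $|g_l|\le\kappa_l\le z_l$, we have $|y|\le Ct\kappa_l$. Taylor's formula and $\eta_l^{q-1}\le\theta_l$ give
$$F_l\le(\alpha\eta_l)^q+q(\alpha\eta_l)^{q-1}tg_l+Ct^2\kappa_l^2.$$

*Case 3: $l\in S_i$ and $tz_l>c_0\theta_l$.* Here $\theta_l\le Ctu_l$, because $2t\tau\le c_0\theta_l/2$. Let $Z$ be the projection of $Y_l(h)$ onto $\bigotimes_s(a_l^s)^\perp$. Then $\|Z\|\le z_l$ and $\|Y_l(h)-Z\|\le k\kappa_l$. Since $k\ge2$, we have $\|\alpha\theta_lB_l+tZ\|=\max(\alpha\theta_l,t\|Z\|)$. With (B), this gives
$$F_l^{1/q}\le\max(\alpha\eta_l,tu_l)+Ct(\kappa_l+\delta u_l).$$
Moreover, $\eta_l^{q-1}t|g_l|\le Ct^2u_l\kappa_l$.

In both Cases 2 and 3, it follows that
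$$F_l\le(\alpha\eta_l)^q+q(\alpha\eta_l)^{q-1}tg_l+(tu_l)^q+Ct^2(u_l+\kappa_l)(\kappa_l+\delta u_l).$$
The linear terms sum to a multiple of $\langle Yb_i,h\rangle$, which is zero by (A). By (D) and Cauchy-Schwarz,
$$F(x)\le(1-t^2)^{q/2}+t^2+C\delta t^2\le1-\frac{t^2(1-t^2)}{2\omega}+C\delta t^2.$$
This is below one for $t>0$.

If neither $x$ nor $-x$ has the form just considered, then $\psi(x)\le1-c$. The right side of (C) is then at most $1-c/\omega+\delta<1$, so again $F(x)<1$.

At $x_i$, (B) and (7) show that $(\|Y_l(x_i)\|-\tau)_+=\eta_{li}$. They also show that, for $l\in S_i$, the spectral norm is attained only at $B_{li}$. Thus $Y$ satisfies Lemma 1.

A nonzero component of any optimal decomposition must therefore have first-mode vector $\pm x_i$ for some $i$. Equality in Hölder's inequality makes its weights proportional to $\gamma_i$, and so the component is a positive multiple of $x_i\otimes b_i$. Linear independence determines the coefficients. ∎

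### C.3 Control of the Leading Term

The next proof separates large from small inner products, in the spirit of the sparse and spread vectors of Nguyen et al. (2015).

**Lemma 4.** *With high probability, $Q^0$ satisfies (B)–(D) with $\delta/2$ in place of $\delta$. Every $Y$ with $\|Y-Q^0\|_\sharp\le\delta/2$ then satisfies (B)–(D).*

*Proof.* Consider one family of factors, either $\{x_i\}$ with $D=n$ or $\{a^s_{li}\}_i$ with $D=d$. Put $\nu_D=\omega^4/\sqrt D$. For an inner product $y$ in dimension $D$, let $y^{\rm c}$ be its clipping to $[-\nu_D,\nu_D]$, and let $y^{\rm e}=y-y^{\rm c}$ be the excess.

With high probability, distinct members of each family have inner products at most $\nu_D$ in modulus. Also, any $j=\lceil2/\nu_D^2\rceil$ or fewer members form a matrix of squared norm at most $1+C\sqrt{j\omega/D}\le1+\omega^{-3}$. This follows from the norm bound for Gaussian matrices, concentration of column lengths and a union bound. Since $j\nu_D^2\ge2$, fewer than $j$ members can have a nonzero excess against a unit vector $u$. Hence
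$$\sum_i(\langle a_i,u\rangle^{\rm e})^2\le1+\omega^{-3}\quad\text{for every family $\{a_i\}$ and every unit }u.\tag{8}$$

For $U=u^1\otimes\cdots\otimes u^k$, put
$$H_{li}(U)=\prod_s\langle a^s_{li},u^s\rangle^{\rm e},\qquad R_{li}(U)=\langle B_{li},U\rangle-H_{li}(U).$$
By (8) in two modes, $\sum_i|H_{li}(U)|\le1+\omega^{-3}$.

For a test, let $y_i=\sum_l\zeta_l\theta_{li}R_{li}(U_l)$. We claim that, with high probability, $\|y\|_2\le\omega^C\epsilon$ for all tests. Expand $R_{li}$ into products of clipped and excess factors.

A product $w_{li}$ containing both kinds of factor has $\sum_iw_{li}^2\le2\nu_d^2$. By Cauchy-Schwarz and (5), its contribution to $y$ has length at most $C\nu_d$.

For the fully clipped product and a fixed test, the summands are independent, symmetric and bounded. The resulting coordinates are independent and subgaussian, with variance parameters $v_i=\nu_d^{2k}\sum_l\zeta_l^2\theta_{li}^2$. Bernstein's inequality and a union bound over the net bound their squared length by
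$$C\Big(\sum_iv_i+n\omega\max_iv_i\Big)\le\omega^C\Big(\max_l\frac{\pi_l}N+\frac n{d^k}\Big).$$
All functions involved are $e^{C\omega}$-Lipschitz, so the claim extends from the net to all tests.

Now condition on the unshared factors. The sum $\sum_iy_i\langle x_i,x\rangle$ is $C\|y\|_2/\sqrt n$-subgaussian. Put $E_l(x)=\max_U|\sum_i\theta_{li}\langle x_i,x\rangle R_{li}(U)|$. Union bounds over the two kinds of net give, for all $x,l,i$,
$$\|(E_l(x))_l\|_{(s_0)}\le\omega^C\epsilon,\qquad\max_U\Big|\sum_{j\ne i}\theta_{lj}\langle x_j,x_i\rangle R_{lj}(U)\Big|\le\omega^C\epsilon\tau.\tag{9}$$

It remains to treat the $H$ terms.

For (B), the terms with $j\ne i$ contribute at most $4\nu_n=4\omega^4\tau/\sqrt d$.

For (D), they vanish. Indeed, $H_{lj}(U)=0$ for $j\ne i$ when $U$ shares a factor with $B_{li}$, and $\langle x_i,h\rangle=0$. Thus $\kappa_l\le E_l(h)$, and $|S_i|\le s_0$.

For (C), put $\alpha_i=\langle x_i,x\rangle$. The $H$ terms contribute to $\|Q^0_l(x)\|$ at most
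$$(1+\omega^{-3})\big(\tau\psi(x)+\nu_n+\max_i\eta_{li}|\alpha_i^{\rm e}|\big).$$
The last summand, as a vector indexed by $l$, has $\ell_q$ norm at most $\|\alpha^{\rm e}\|_q\le(1+\omega^{-3})\psi(x)^{1-2/q}$, by (8). Together with (9), these bounds prove the lemma. ∎

### C.4 Control of the Tangent Spaces

Split the coordinates of each mode into two halves whose sizes differ by at most one. With high probability, both halves of every factor have length at least $1/2$. In this subsection and the next, we condition on these lengths. All halves are then independent and uniform on spheres.

A *box* selects, in each mode, one half or the whole mode, in the same way for all tensors. A bar denotes restriction to a box.

Let $l\in S_i$, and let $U$ be a coordinate tensor or some $B_{lj}$ with $j\ne i$. The factors are independent and $C/\sqrt d$-subgaussian. Also, $P_{T_{li}}$ is dominated by the sum of the $k$ projections that leave one mode free. Hence
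$$\mathbb EB_{li}B_{li}^\top\preceq Cd^{-k}I,\quad\mathbb EP_{T_{li}}\preceq Cd^{1-k}I,\quad\langle B_{li},U\rangle^2\prec d^{-k},\quad\|P_{T_{li}}U\|_F^2\prec d^{1-k}.\tag{10}$$
The same bounds hold in any box.

The following lemma is the usual decoupling argument for matrices with independent columns (see Vershynin, 2012).

**Lemma 5.** *Let $V_1,\dots,V_r$ be independent random matrices with $\|V_i\|\le C$, $\|\sum_i\mathbb EV_iV_i^\top\|\le C\epsilon^2$, and $\|V_i^\top V_j\|\prec\epsilon$ for $i\ne j$. Then the block matrix $(V_i^\top V_j\mathbf 1_{i\ne j})$ has norm $\prec\epsilon$.*

*Proof.* Decouple, and let $V=[V_j]_{j\notin I}$. By (6), $\|V\|^2\prec1$. For $i\in I$, applying (6) given $V_i$ yields $\|V_i^\top V\|^2\prec\epsilon^2$. Applying (6) given $V$ then yields $\|\sum_{i\in I}V^\top V_iV_i^\top V\|\prec\epsilon^2$. ∎

**Lemma 6.** *In every box, with high probability,*
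$$\tfrac12\sum_i\|v_i\|_F^2\le\Big\|\sum_iv_i\Big\|_F^2\le\tfrac32\sum_i\|v_i\|_F^2\quad\text{for all }v_i\in\bar{\mathcal T}_i.\tag{11}$$
*Let $\bar P$ be the projection onto $\sum_i\bar{\mathcal T}_i$ when (11) holds, and zero otherwise. Then $\|\bar Pe\|_F^2\prec\pi_l/N$ for each coordinate $e$ of tensor $l$.*

*Proof.* Restriction changes dimensions and normalized weights only by constant factors, so we omit the bars. The space $\mathcal T_i$ is the sum of the ranges of the commuting projections $I\otimes b_ib_i^\top$ and $x_ix_i^\top\otimes P_{T_i}$. Thus $P_{\mathcal T_i}$ is dominated by their sum.

By (10) and independence across tensors, $\|\sum_i\mathbb EP_{\mathcal T_i}\|\le C\max_l\pi_l/N$ and $\sum_i\|P_{\mathcal T_i}e\|_F^2\prec\pi_l/N$. For $i\ne j$,
$$\|P_{\mathcal T_i}P_{\mathcal T_j}\|\le C\big(\|P_{T_i}b_j\|_F+\|P_{T_j}b_i\|_F+|\langle x_i,x_j\rangle|\big)\prec d^{-1/2}.$$
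Lemma 5 with $V_i=P_{\mathcal T_i}$ gives (11). Finally, (11) implies $\bar P\preceq2\sum_iP_{\mathcal T_i}$. ∎

We use the following consequence of (11). There is a unique element of $\sum_i\bar{\mathcal T}_i$ with prescribed projections onto the $\bar{\mathcal T}_i$. This element and its summands depend linearly on the prescribed projections, through maps of norm at most $C$.

### C.5 Exact Correction by Splitting Coordinates

For a coordinate $e$ of tensor $l$, write $p_e=p_l$, and define $|W|=\max_e|W_e|/\sqrt{p_e}$.

**Lemma 7.** *There is a $Q\in\mathbb H$, determined by the factors, that satisfies (A) with high probability and has $\|Q-Q^0\|_\sharp\prec\epsilon$ and $|Q|\prec\epsilon/\sqrt n$.*

*Proof.* **Step 1: the equations for the shared mode.** We construct $f_i\in\mathbb G$, depending only on the unshared factors, such that
$$f_i\perp T_i,\qquad\langle\Theta_i+f_i,b_j\rangle=0\quad(j\ne i).\tag{12}$$

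The coordinates of $\mathbb G$ are partitioned into $2^k$ boxes by choosing a half of each unshared mode. Fix one of them, and denote restriction to it by a prime. Let a bar denote restriction to the opposite box, which uses the other half in every unshared mode. Primed and barred quantities are independent.

Put $Z_{ji}=\langle b_j',\Theta_i'\rangle\mathbf 1_{j\ne i}$. By (5), (10), and Lemma 5 with $V_i=[b_i',\Theta_i']$,
$$\|Z\|\prec\epsilon,\qquad\max_{i,j}|Z_{ji}|\prec d^{-k/2}.$$

Apply (11) to elements of the form $x_i\otimes v$. This shows that, with high probability, the same two-sided bound holds for the family consisting of $\bar T_i$ and the lines $\mathbb R\bar b_j$, $j\ne i$, for every $i$. The latter event depends only on barred unshared factors. Off this event, set all corrections for this box to zero. On it, let
$$f_i=t_i+\sum_{j\ne i}y_{ji}\bar b_j,\qquad t_i\in\bar T_i,$$
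be the solution of $P_{\bar T_i}f_i=0$ and $\langle f_i,\bar b_j\rangle=-Z_{ji}$. Both $f_i$ and $t_i$ are images of the column $Ze_i$ under linear maps of norm at most $C$ that depend only on barred quantities. Summing the $f_i$ over the $2^k$ boxes gives (12), so it suffices to bound the contribution of one box. We need three estimates.

*Operator norm.* Decouple the entries of $Z$, and condition on the barred quantities and on the components outside $I$. The decoupled columns $t_i$, $i\in I$, are then independent, and each is linear in $\Theta_i'$. By (10), their second moments satisfy
$$\mathbb Et_it_i^\top\preceq Cd^{-k}\,\big\|[b'_j]_{j\notin I}\big\|^2\,P_{\bar T_i}.$$
Their lengths are at most $C\|Z\|$. By (6), $\|[b_j']_j\|\prec1$ and $\|\sum_iP_{\bar T_i}\|\prec1+\max_lr_ld^{1-k}\le2n$. Another application of (6) gives $\|[t_i]_i\|^2\prec nd^{-k}+\epsilon^2\le2\epsilon^2$.

The matrix $\bar B=[\bar b_j]_j$ has singular values between $c$ and $C$, and $\bar B^\top[f_i]_i=-Z$. Hence $\|(y_{ji})\|\le C(\|Z\|+\|[t_i]_i\|)$, and
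$$\|[f_i]_i\|\prec\epsilon.\tag{13}$$

*Single blocks.* Fix $i$. For $j\ne i$, reversing the primed half of $a^1_{lj}$ in all tensors reverses $Z_{ji}$. It leaves the other entries of $Ze_i$ and all barred quantities unchanged. Given the barred quantities and the moduli $|Z_{ji}|$, the vectors $f_i$ and $t_i$ are therefore $C\max_j|Z_{ji}|$-subgaussian. So the block $f_{li}$ of $f_i$ in tensor $l$ satisfies
$$\|f_{li}\|\prec\sqrt{d/d^k}\le\epsilon\tau.\tag{14}$$

*Rows.* Let $e$ be a coordinate of $\mathbb G$ in tensor $l$. The same subgaussian bound and (10) give $t_i(e)^2\prec d^{1-2k}$, and $t_i(e)=0$ unless $l\in S_i$. Also $\|\bar B^\top e\|_2^2\prec\pi_l/N$. Since $n\le d^k$,
$$\sum_if_i(e)^2\prec r_ld^{1-2k}+\pi_l/N\le2\pi_l/N.\tag{15}$$

Now let $f_i$ denote the sum over boxes, and put $Q^1=\sum_ix_i\otimes f_i$. Given the unshared factors, $Q^1$ is $C\|[f_i]_i\|/\sqrt n$-subgaussian. The same holds for $Q^1(x_i)-f_i=\sum_{j\ne i}\langle x_j,x_i\rangle f_j$ when $x_i$ is also given. Thus (13) and (14) yield $\|Q^1\|_\sharp\prec\epsilon$. By (5), (10) and (15), the entries of $Q^0+Q^1$ in tensor $l$ are $\prec\sqrt{\pi_l/(nN)}\le\epsilon\sqrt{p_l/n}$.

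**Step 2: the equations for the unshared modes.** Put $c_i=\Theta_i+f_i$. By (12), $Q^0+Q^1$ satisfies the first equation of (A). Its error in the second equation is
$$\sum_{j\ne i}\langle x_j,x_i\rangle P_{T_i}c_j.$$
This is a sum of two terms, one from each half of the shared mode. Let a prime now denote one half of that mode, and a bar the other. Consider
$$\rho_i=\sum_{j\ne i}\langle x_j',x_i'\rangle P_{T_i}c_j.$$

If (11) fails in the barred box, put $\Delta=0$. Otherwise let $\Delta\in\sum_i\bar{\mathcal T}_i$ have projections $-\bar x_i\otimes\rho_i/\|\bar x_i\|_2^2$. By (12), $\rho_i\perp b_i$. Hence $\Delta b_i=0$ and $P_{T_i}\Delta(x_i)=-\rho_i$, so $\Delta$ removes this error without disturbing Step 1. The map $(\rho_i)_i\mapsto\Delta$ is linear, has norm at most $C$, and is independent of the $x'_i$.

By (6), (10) and (13), $\|P_{T_i}[c_j]_{j\ne i}\|\prec\epsilon$. After decoupling, $\rho_i=M_ix_i'$ for $i\in I$, where
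$$M_i=\sum_{j\notin I}(P_{T_i}c_j)\,x_j'^\top.$$
Given the unshared factors, $M_i$ is $C\|P_{T_i}[c_j]_{j\ne i}\|/\sqrt n$-subgaussian. Since $\dim T_i\le kd|S_i|\le2kn$, a net argument gives $\|M_i\|\prec\epsilon$.

Condition on everything except $(x_i')_{i\in I}$. The decoupled $\Delta$ is then $C\max_i\|M_i\|/\sqrt n$-subgaussian. Moreover, $\Delta(x_j)=\Delta(\bar x_j)$ for all $j$, and the $\bar x_j$ are fixed. Hence $\|\Delta\|_\sharp\prec\epsilon$. Since $\Delta_e=\langle\Delta,\bar Pe\rangle$, Lemma 6 gives $|\Delta|\prec\epsilon/\sqrt n$.

Let $Q$ be the sum of $Q^0$, $Q^1$ and the two corrections $\Delta$. ∎

### C.6 Passing to the Observed Entries

We use the golfing scheme of Gross (2011), with entrywise control as in Recht (2011). Fix factors for which the conclusions of Lemmas 4, 6 and 7 hold. Let $P$ project onto $\sum_i\mathcal T_i$. Then $P_{ee}\le\mu p_e$ with $\mu=\omega^C\epsilon^2$.

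Write $\Omega$ as the union of $t_0=\lceil C\omega\rceil$ independent Bernoulli samples with rates $\tilde p_e\in[p_e/t_0,p_e]$. Let $\mathcal R_t$ retain the entries of sample $t$ and divide each by $\tilde p_e$.

**Lemma 8.** *Let $\mathcal R=\mathcal R_t$, and let $W$ be fixed with $|W|\le1$. Then*
$$\|P(\mathcal R-I)P\|\prec\epsilon,\qquad|P(\mathcal R-I)W|\prec\epsilon,\qquad\|P(\mathcal R-I)W\|_\sharp+\|(\mathcal R-I)W\|_\sharp\prec\sqrt n.$$

*Proof.* The first operator is a sum of independent centered matrices whose norms and total variance are at most $t_0\mu$. The matrix Bernstein inequality (Tropp, 2012) gives the first bound.

Coordinate $f$ of $P(\mathcal R-I)W$ is a sum of independent centered terms of size at most $t_0\mu\sqrt{p_f}$ and total variance at most $t_0\mu p_f$. The scalar Bernstein inequality gives the second bound.

For the third, Gaussian symmetrization lets us replace $(\mathcal R-I)W$ by a tuple $G$ with entries $g_eW_e/\tilde p_e$ on the sample, where the $g_e$ are independent standard Gaussians. Condition on the sample. The covariance of $PG$ is at most $t_0P\mathcal RP$, so $\|PG\|_\sharp\prec\sqrt n$.

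Since $p_l\ge1/d$, binomial tail bounds give an $M\prec1$, depending on the sample, with the following property. The variances of the entries of $G$ sum to at most $Md$ along each unshared-mode fiber, and to at most $Mn$ along each shared-mode fiber.

Call a unit vector *flat* if its nonzero entries have equal modulus. Sorting coordinates writes any unit vector as a combination of flat vectors with total coefficient at most $C\sqrt\omega$. Fix a unit $x$. If $U$ has flat factors whose largest support has size $j$, then $\langle G_l(x),U\rangle$ has variance at most $Md/j$. There are at most $e^{Cj\omega}$ such $U$. Hence, conditionally, $\|G_l(x)\|\prec\sqrt{Md}$. This bounds the second term of $\|G\|_\sharp$.

For the first term, let $x$ be flat with support size $j$, and let $|J|\le s_0$. Then $(\sum_{l\in J}\|G_l(x)\|^2)^{1/2}$ has mean at most $\omega^C\sqrt{Mn}$. It is the supremum of a Gaussian process with variances at most $M\min(d,n/j)$. There are at most $e^{C(j+s_0)\omega}$ pairs $(x,J)$, and $(j+s_0)\min(d,n/j)\le4n$. Gaussian concentration and a union bound finish the proof. ∎

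### C.7 Final Bounds

*Proof of Theorem 3.* Put $W_0=Q$, $W_t=P(I-\mathcal R_t)W_{t-1}$ and $Y'=\sum_{t=1}^{t_0}\mathcal R_tW_{t-1}$. Then $Y'$ is supported on $\Omega$, and
$$PY'=PQ-W_{t_0},\qquad Y'-Q=\sum_{t=1}^{t_0}(\mathcal R_t-I)W_{t-1}+\sum_{t=1}^{t_0-1}W_t.$$
Apply Lemma 8 at each step, conditionally on the earlier samples. With high probability, $|W_t|\le2^{-t}|Q|$ for all $t$, and
$$\|Y'-Q\|_\sharp\le\omega^C\sqrt n\,|Q|\le\omega^{C'}\epsilon.$$
Also $P\mathcal R_1P\succeq P/2$. Taking the inverse on the range of $P$, set
$$Y=Y'+\mathcal R_1(P\mathcal R_1P)^{-1}W_{t_0}.$$
The added term has $\sharp$-norm at most $4t_0d\sqrt{nLN}\,2^{-t_0}$, which is below $\epsilon$ by the choice of $t_0$.

Now $PY=PQ$, so $Y$ satisfies (A). For large $C_0$, we have $\|Y-Q^0\|_\sharp\le\omega^C\epsilon\le\delta/2$, and Lemma 4 gives (B)–(D). By (11) and $P\mathcal R_1P\succeq P/2$, the $P_\Omega(x_i\otimes b_i)$ are linearly independent. Lemma 3 completes the proof. ∎

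*Proof of Theorem 4.* We choose the scales by a matrix-scaling argument. The same idea underlies weighted Shapley values (Monderer et al., 1992) and proportional allocation (Agrawal et al., 2018). Put $w_l=m_l/(2\omega^{C_0}n)>0$, and consider
$$g(u)=\sum_i\ln\sum_l\gamma_{li}^2e^{-u_l}+\sum_lw_lu_l,\qquad u\in[0,\infty)^L.$$
Applying the hypothesis to the sets $J=\{l:u_l>t\}$ and integrating over $t$ gives $\sum_i\min_{l\in S_i}u_l\le\frac12\sum_lw_lu_l$. Thus $g(u)\ge\frac12\sum_lw_lu_l-\text{const}$, and $g$ has a minimizer.

At the minimizer, every partial derivative is nonnegative. With $\lambda_l=e^{-u_l/2}$, this says
$$\sum_i\frac{\lambda_l^2\gamma_{li}^2}{\sum_{l'}\lambda_{l'}^2\gamma_{l'i}^2}\le w_l.$$
The rescaled tensors $\lambda_l\mathcal X_l$ therefore have $\pi_l\le r_ld+nw_l\le m_l/\omega^{C_0}$, and Theorem 3 applies.

For the converse, tensor $l$ depends linearly on the $r_ld$ coordinates of the vectors $\gamma_{li}a^1_{li}$, which affect no other tensor. Likewise, the vectors $x_i$ with $S_i\subseteq J$ enter linearly and affect only the tensors in $J$. If either count exceeds the corresponding number of observations, the linear map to the observations has a nonzero kernel. Small moves in this kernel, followed by normalization of the factors, preserve both the data and the pattern. ∎
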